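# Optimal Estimators and a Speed Limit for Hamiltonian-Driven Shadow Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian-driven shadow tomography evolves each copy of a $D$-dimensional state for a time $t$ under a fresh Hamiltonian from the Gaussian unitary ensemble, and then measures it in the computational basis. With the usual reconstruction, a fidelity estimate can have variance of order $D$ well after the scrambling time. We ask how much of this cost belongs to the measurement, and how short the evolution can be. A different unbiased reconstruction from the same data has variance $\mathcal O(\operatorname{Tr}O^2/\min\{t,1\}^4)$ for every observable $O$. We also determine, up to universal constants, the smallest worst-case variance of an unbiased estimator for every observable and every time. At short times it is governed by a densest-subgraph problem. The fourth power is a speed limit. Suppose that each copy is driven separately, without ancillas, by any Hamiltonian of time-integrated norm at most $\tau\le1$. Predicting the fidelity with a pure state named after the measurement, to error $\epsilon\le1/20$, then takes $\Theta(\epsilon^{-2}\min\{\tau^{-4},D\tau^{-2}\})$ copies nonadaptively. Adaptivity does not help when $D\ge\tau^{-8}\epsilon^{-2}$. One clean ancilla qubit lowers the cost to $\Theta(\epsilon^{-2}\tau^{-2})$.

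---

***Introduction.***— Shadow tomography [1,2] predicts many properties of a quantum state from a small set of measurement records. In the classical shadow protocol [2], a random unitary precedes a computational-basis measurement, and the observables may be chosen afterwards. Haar random unitaries give variance at most $3\operatorname{Tr}O^2$, so a fidelity costs a number of copies that does not grow with the system. The difficulty of producing such unitaries has motivated schemes based on Hamiltonian dynamics [3–7] and on other restricted ensembles [8,9].

Hu and You [3] studied the evolution $U=e^{-iHt}$ with $H$ drawn from the Gaussian unitary ensemble (GUE). They inverted the measurement channel and calculated the variance to leading order in the dimension $D$. Pauli observables behave well after a time of order one, and diagonal ones gain a factor $D$ between a series of *scrambling beats*. Fidelities behave much worse. The coherence of a GHZ state has variance of order $D/t^2$ at early times, and this excess fades only on the time scale $D^{1/6}$. These formulas describe one estimator, so they leave open what the measurement itself can do.

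It is well known that an overcomplete measurement admits many unbiased estimators, and that the choice matters [10–12]. Caprotti, Morris and Dakić [13] formulated the best worst-case variance as a convex program and found large gains numerically. Nie *et al.* [14] showed that the inverse channel is already optimal for Pauli observables under locally randomized measurements. Chen, Gong and Zhou [15] characterized high-precision shadow tomography through Fisher information when the measurement can be chosen freely. To our knowledge, neither the optimal cost of the Hamiltonian-driven measurement nor the best trade-off between evolution time and sample size has been determined.

In this work we solve the first problem up to constants, and the second for nonadaptive single-copy protocols. A time of order one suffices to match the Haar bound for all observables. The scrambling beats, in contrast, survive every choice of estimator. At shorter times the worst-case cost grows as $t^{-4}$ until it reaches $D/t^2$. No nonadaptive ancilla-free drive of the same strength does better, but one clean ancilla qubit does.

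***Brief Review of Hamiltonian-Driven Shadows.***— Let $\rho$ be an unknown, possibly mixed, state of $N\ge2$ qubits, and let $D=2^N$. In each round we draw a unitary $U$, apply it to a copy of $\rho$, and observe a bit string $b$. The outcome has probability $\langle v_b|\rho|v_b\rangle$, where $|v_b\rangle=U^\dagger|b\rangle$. In the *GUE protocol*, $U=e^{-iHt}$ with $t>0$, and $H$ is drawn anew in each round with density proportional to $e^{-D\operatorname{Tr}H^2/2}$.

We take observables to be traceless. We write $X_o$ and $X_d$ for the off-diagonal and traceless diagonal parts of an operator, and $\|X\|_2$ and $\|X\|_\infty$ for its Frobenius and operator norms. The symbols $\lesssim$ and $\asymp$ hide universal positive constants.

An estimator $f(U,b)$ is unbiased if $\mathbb E_\rho f=\operatorname{Tr}O\rho$ for all $\rho$. The intrinsic cost of an observable is
$$V(O)=\inf_{f\ \text{unbiased}}\ \sup_\rho\ \operatorname{Var}_\rho f .$$
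By Chebyshev's inequality, $\mathcal O(1+V(O)/\epsilon^2)$ copies give error at most $\epsilon$ with probability $2/3$. A median of means extends this to many observables at logarithmic cost [2]. The estimator of Ref. [3] is the canonical one, which applies a fixed linear map to the snapshot $|v_b\rangle\langle v_b|$.

***Shadows from the Escaped Component.***— Call an ensemble *invariant* if $U$ and $WUW^\dagger$ have the same law for every unitary $W$. The GUE protocol is invariant, and so is its Brownian variant [7]. Up to a phase,
$$|v_b\rangle=\sqrt u\,|b\rangle+\sqrt q\,|g\rangle,\qquad u=|U_{bb}|^2,\quad q=1-u, \tag{1}$$
where $g$ is a unit vector orthogonal to $b$. Whatever is undefined when $u\in\{0,1\}$ is chosen uniformly at random. Fix $b$ and conjugate by the unitaries that fix $|b\rangle$. This shows that $g$ is Haar random in $b^\perp$ and independent of $u$. The law of $u$ does not depend on $b$. We call $R=\mathbb Eu$ the *return probability* and $Q=1-R$ the *escape probability*.

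For the GUE protocol, Appendix A shows that, uniformly in $t$ and $D$,
$$Q\asymp\min\{t,1\}^2,\qquad R\asymp r_D(t)^2+\frac1D . \tag{2}$$
Here $r_D(t)=\mathbb E\operatorname{Tr}U/D$, which tends to $r(t)=J_1(2t)/t$ at fixed $t$ as $D\to\infty$.

The outcome probability splits into three signals,
$$\langle v_b|\rho|v_b\rangle=u\rho_{bb}+2\sqrt{uq}\,\operatorname{Re}\langle b|\rho|g\rangle+q\langle g|\rho|g\rangle, \tag{3}$$
which we call *population*, *interference* and *escape*. The canonical estimator mixes them in fixed proportions. The interference signal causes its large variance on the GHZ state, and it can simply be dropped. With $\gamma=|g\rangle\langle g|$, define
$$\hat\rho=\frac{\mathbb 1}{D}+\frac{D-1}{(D-2)Q}\Big[D\gamma_o+(D-1)\gamma_d+|b\rangle\langle b|-\frac{\mathbb 1}{D}\Big]. \tag{4}$$

**Theorem 1.** *For every invariant ensemble with $Q>0$ and every state $\rho$, we have $\mathbb E_\rho\hat\rho=\rho$, and every traceless $O$ satisfies*
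$$\operatorname{Var}_\rho\operatorname{Tr}(O\hat\rho)\le\frac{D(D-1)}{(D-2)^2}\,\frac{1+2Q}{Q^2}\,\operatorname{Tr}O^2 .$$
*For the GUE protocol the right side is $\lesssim\operatorname{Tr}O^2/\min\{t,1\}^4$.*

The proof is in Appendix B. For comparison, the GHZ variance of Ref. [3] contains a term proportional to $D(r^4-r^6)/(1-r^4)^2$. At any fixed time with $r(t)\ne0$, Eq. (4) is therefore exponentially better in $N$. It also removes the variance peaks of order $\sqrt D$ that Ref. [3] found near the beats for diagonal projectors.

***Optimal Tomography Efficiency.***— The other two signals are still useful, provided that each matrix element of $O$ is assigned to the right one. Regard the bit strings as the vertices of a graph with edge weights $|O_{xy}|^2$. For a set $S$ of strings, let
$$w(S)=\sum_{x,y\in S,\ x\ne y}|O_{xy}|^2 .$$

**Theorem 2.** *For the GUE protocol, every $D\ge4$, every $t>0$ and every traceless $O\neq0$, we have $V(O)\asymp\Phi(O)$, where*
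$$\Phi(O)=\frac{\operatorname{Tr}O_d^2}{1+DR^2}+\max_{|S|\le1/R}\ \sum_{x\in S}O_{xx}^2+\max_S\frac{w(S)}{Q\,(Q+|S|/D)} . \tag{5}$$
*Moreover, for all $\epsilon$ below a threshold depending on $O$, $t$ and $D$, the least number of copies from which any estimator, biased or not, achieves error $\epsilon$ with probability $2/3$ on all states is $\asymp\Phi(O)/\epsilon^2$.*

Appendix B constructs the estimator, and Appendix C proves the lower bound. The construction uses the greedy peeling of graph algorithms [16]. Vertices of small degree are removed one at a time, and their edges are read from the interference signal. The dense core that remains is read from the escape signal.

For an off-diagonal Pauli operator, $w(S)\le|S|$ with equality on the full set, so $\Phi\asymp D/Q$. For a diagonal one, $\Phi\asymp D/(1+Dr_D^4)$. These have the order of the form factors in Ref. [3]. The beats, where $r_D$ vanishes and the diagonal advantage is lost, are thus a property of the measurement.

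For $t\le1$ we have $R\ge1/4$, and Eq. (5) becomes
$$V(O)\asymp\|O_d\|_\infty^2+\frac1{t^2}\max_S\frac{w(S)}{t^2+|S|/D}. \tag{6}$$
Consider the fidelity with a state whose amplitudes have equal modulus on $k\ge2$ strings and vanish elsewhere. Its cost is $\asymp t^{-2}(t^2+k/D)^{-1}$. In a large system, a graph state therefore costs $t^{-2}$, while a GHZ or W state costs $t^{-4}$.

***Speed Limit.***— A fourth power may look like a defect of the GUE, since a rotation by an angle $t$ can carry information of order $t^2$. Call a unitary *$\tau$-short* if it is generated by a possibly time-dependent Hamiltonian with $\int\|H(t')\|_\infty\,dt'\le\tau$. An arbitrary diagonal term may be added to $H$ without counting toward $\tau$, because it drops out in the interaction picture.

In the *fidelity task*, a protocol measures $M$ copies one at a time, each by a $\tau$-short unitary and a computational-basis readout. It is then given a pure state $\psi$. For every $\rho$ and $\psi$, it must output $\langle\psi|\rho|\psi\rangle$ to error $\epsilon$ with probability at least $2/3$. It is *adaptive* if the unitaries depend on earlier outcomes.

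**Theorem 3.** *Let $D\ge4$, $0<\tau\le1$ and $s=\sin\tau$, and allow no ancillas.*

*(a) For every ensemble of $\tau$-short unitaries and every traceless $O$, there is a relabeling $W$, a permutation matrix times a diagonal unitary, such that*
$$V(WOW^\dagger)\ge\max\bigg\{\frac{\|O_d\|_\infty^2}{4},\ \frac{D-1}{D}\max_S\frac{w(S)}{s^2\big(s+\sqrt{2|S|/D}\big)^2}\bigg\}. \tag{7}$$

*(b) For $\epsilon\le1/20$, the least number of copies for the nonadaptive fidelity task is*
$$M\asymp\epsilon^{-2}\min\{\tau^{-4},D\tau^{-2}\}.$$
*If $D\ge\tau^{-8}\epsilon^{-2}$, the same holds for adaptive protocols.*

The proof is in Appendix D. Equations (6) and (7) agree up to constants at $t=\tau$. So GUE evolution is an optimal short drive for every observable, when the labeling of the basis is not known in advance.

The GUE has unbounded norm. An optimal ensemble inside the $\tau$-short class is the *reflection ensemble* $U=e^{-i\tau H}$, where $H$ is a Haar random conjugate of a single-qubit Pauli operator. It has $Q=s^2D/(D+1)$. Take an off-diagonal $O$ supported on a fixed number of strings, and let $D\to\infty$. Theorems 1 and 3(a) then place the best variance, in the worst labeling, between $\operatorname{Tr}O^2/s^4$ and $(1+2s^2)\operatorname{Tr}O^2/s^4$. Even the leading constant is sharp as $\tau\to0$.

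The following picture explains the exponent. A coherence $\rho_{xy}$ can be seen at the outcomes $x$ and $y$. But a bounded drive cannot couple every pair strongly, so a typical pair yields information of order $\tau^2/D$. The coherence can also be seen at all the other outcomes, as a signal of total weight $\tau^2$. A maximally mixed admixture gives those outcomes a background of total weight of order one, which leaves information of order $\tau^4$.

***Efficiency with One Ancilla.***— This picture suggests creating outcomes that have no background, as dark ports do in optical imaging [17]. Ancillas were used in Refs. [4,5] to make a fixed quench informationally complete. Here one ancilla changes the exponent.

In each round, append a qubit in the state $\omega=(1-\eta)|0\rangle\langle0|+\eta|1\rangle\langle1|$. Apply a $\tau$-short unitary to all $N+1$ qubits, and read them all in the computational basis.

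**Theorem 4.** *For $D\ge4$, $0<\tau\le1$, $0\le\eta\le1/2$ and $\epsilon\le1/20$, the least number of copies for the nonadaptive fidelity task with this ancilla is*
$$M\asymp\frac1{\epsilon^2\tau^2}\Big(1+\min\Big\{\frac{\eta}{\tau^2},D\Big\}\Big).$$

The proof is in Appendix E. For a clean ancilla, it is enough to run the GUE or reflection protocol on $N+1$ qubits and keep the rounds in which the ancilla has flipped. Each such round is an exact Haar measurement of $\rho$. In a large system, the full gain requires $\eta\lesssim\tau^2$.

***Summary and Discussions.***— We have determined the cost of every observable in GUE-driven shadow tomography, up to constants and at all times. The dimension-dependent cost of fidelities comes from the canonical reconstruction and can be removed. The scrambling beats and the short-time growth cannot be removed by post-processing.

Three restrictions remain. First, our upper bounds use nonlocal Hamiltonians and, like Ref. [3], require the classical computation of $U^\dagger|b\rangle$. The lower bounds of Theorems 3 and 4 apply to local drives as well. Second, the hard states are mixed, and we have not determined the cost under a promise that $\rho$ is pure. Third, we have not determined the adaptive cost when $D<\tau^{-8}\epsilon^{-2}$. In that regime a protocol may be able to learn which strings are heavily populated and concentrate its drive on them.

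## Appendix A: Moments of the return probability

Call an invariant ensemble *regular* if $Q>0$ and, for a constant $\kappa\ge1$,
$$\mathbb Eq^2\le\kappa Q^2,\qquad \mathbb Eu^2\le\kappa R^2 .$$
We prove Theorem 2 for all regular ensembles, with constants depending only on $\kappa$.

**Lemma 1.** *The GUE protocol satisfies Eq. (2) and is regular with a universal $\kappa$. For $t\le1$ it has $R\ge1/4$.*

*Proof.* Put $t_*=\min\{t,1\}$. The eigenvalues $E_n$ have joint density $\det[\varphi_j(E_n)]^2/D!$ [18]. Here $\varphi_0,\dots,\varphi_{D-1}$ are the real orthonormal oscillator functions, with
$$-\varphi_j''+\tfrac14D^2E^2\varphi_j=D(j+\tfrac12)\varphi_j .$$
The mean spectral density $\nu=D^{-1}\sum_j\varphi_j^2$ is even and has second moment one. A real unit vector $\chi$ in the span of the $\varphi_j$ has $\|\chi'\|\le D$, so $\chi(E)^2\le\|\chi\|\|\chi'\|\le D$. Maximizing over $\chi$ gives $\nu\le1$.

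For bounded real $F$, Andréief's identity and the arithmetic–geometric mean inequality give
$$\mathbb E\,e^{\sum_nF(E_n)}=\det\Big[\int e^F\varphi_j\varphi_k\Big]\le\Big(\int e^F\nu\Big)^D .$$
The right side is the value for $D$ independent samples from $\nu$. Take $F$ to be a multiple of $\cos tE$ or $\sin tE$, centered with respect to $\nu$, and let $z=\operatorname{Tr}U/D$. Expansion to second order gives the first bound below, and Hoeffding's lemma gives the second:
$$\mathbb E|z-r_D|^2\le\frac{1-r_D^2}{D},\qquad \mathbb E|z-r_D|^4\lesssim D^{-2}.$$

Given the spectrum, $U_{bb}$ is the expectation of $U$ in a Haar random state. Hence $R=(1+D\,\mathbb E|z|^2)/(D+1)$. It follows that
$$R\asymp r_D^2+\frac1D,\qquad R\ge r_D^2,\qquad Q\ge\frac{D-1}{D+1}(1-r_D^2).$$
For $t\le1$ we have $r_D\ge1-t^2/2\ge1/2$, so $R\ge1/4$.

For traceless Hermitian $X$, the Haar average of $\langle X\rangle^4$ is
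$$\frac{3(\operatorname{Tr}X^2)^2+6\operatorname{Tr}X^4}{D(D+1)(D+2)(D+3)} .$$
Apply this to the real and imaginary parts of $U-z$. It gives $\mathbb E|U_{bb}-z|^4\lesssim D^{-2}$, and so $\mathbb Eu^2\lesssim r_D^4+D^{-2}\lesssim R^2$.

Next, $q\le\|(U-\mathbb 1)|b\rangle\|^2\le t^2\|H|b\rangle\|^2$, and $\mathbb E\|H|b\rangle\|^4\le2$. Since also $q\le1$, we get $Q^2\le\mathbb Eq^2\le2t_*^4$.

It remains to show that $Q\gtrsim t_*^2$. For one of $\alpha\in\{0,\pi\}$,
$$1-|r_D|=\int[1-\cos(tE-\alpha)]\,\nu(E)\,dE .$$
Let $\delta=t_*/24$. The points of $[-2,2]$ at which $tE-\alpha$ is within $\delta$ of $2\pi\mathbb Z$ lie in at most $t+2$ intervals of length $2\delta/t$. Their total length is at most $1/4$. Since $\nu\le1$ and $\nu([-2,2])\ge3/4$, we obtain $1-|r_D|\ge(1-\cos\delta)/2\gtrsim t_*^2$. ∎

The reflection ensemble with $\tau\le1$ is also regular with a universal $\kappa$. Indeed, $q=s^2(1-H_{bb}^2)$ and $\mathbb EH_{bb}^2=1/(D+1)$. Thus $Q=s^2D/(D+1)$, $q\le s^2$ and $R\ge\cos^21>1/4$.

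## Appendix B: Estimators and their variance

We use $\mathbb E_\rho f=\sum_b\mathbb E[f\,\langle v_b|\rho|v_b\rangle]$ together with Eq. (3). Terms that are odd in $g$ average to zero. Let $g$ be a Haar random unit vector in dimension $m$, let $X$ be traceless and Hermitian, and let $Y\ge0$. Then
$$\mathbb E\langle X\rangle\langle Y\rangle=\frac{\operatorname{Tr}XY}{m(m+1)},\qquad \mathbb E\langle X\rangle^2=\frac{\|X\|_2^2}{m(m+1)},\qquad \mathbb E\langle X\rangle^2\langle Y\rangle\le\frac{3\|X\|_2^2\operatorname{Tr}Y}{m(m+1)(m+2)}. \tag{B1}$$

### 1. Escape signal and proof of Theorem 1

Let $P_b=\mathbb 1-|b\rangle\langle b|$. For traceless $X$, put
$$T_b(X)=P_bXP_b+\frac{X_{bb}}{D-1}P_b .$$
This is the orthogonal projection onto the traceless operators supported on $b^\perp$. Direct summation gives
$$\sum_bT_b(O_o)=(D-2)O_o,\qquad \sum_bT_b(O_d)=\frac{D(D-2)}{D-1}O_d .$$

Equation (4) yields the estimator $f_{\rm esc}[O]=\operatorname{Tr}O\hat\rho=\langle g|X_b|g\rangle$, where
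$$X_b=\frac{D-1}{(D-2)Q}\,T_b\big(DO_o+(D-1)O_d\big).$$
These operators satisfy
$$\sum_bX_b=\frac{D(D-1)}{Q}\,O,\qquad \|X_b\|_2\le\frac{D(D-1)}{(D-2)Q}\|O\|_2 .$$

Only the escape signal contributes to the mean. By Eq. (B1) with $m=D-1$,
$$\mathbb E_\rho f_{\rm esc}=\frac{Q}{D(D-1)}\sum_b\operatorname{Tr}X_b\rho=\operatorname{Tr}O\rho .$$
Since $\operatorname{Tr}\hat\rho=1$, this proves $\mathbb E_\rho\hat\rho=\rho$. Similarly,
$$\mathbb E_\rho f_{\rm esc}^2\le\sum_b\frac{\|X_b\|_2^2}{D(D-1)}\Big[R\rho_{bb}+\frac{3Q(1-\rho_{bb})}{D+1}\Big]\le\frac{D(D-1)}{(D-2)^2}\frac{R+3Q}{Q^2}\|O\|_2^2 .$$
As $R+3Q=1+2Q$, Theorem 1 follows. For $D\ge4$ the bound is at most $9\|O\|_2^2/Q^2$. ∎

### 2. Population and interference signals

The string $b$ occurs with probability $c\rho_{bb}+Q/(D-1)$, where $c=(DR-1)/(D-1)$. If $R\ge2/D$, then $c\ge R/2$. For traceless diagonal $h$, the estimator $f_{\rm pop}[h]=h_{bb}/c$ is then unbiased, and
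$$\mathbb E_\rho f_{\rm pop}^2\lesssim\frac{\|h\|_\infty^2}{R}+\frac{\|h\|_2^2}{DR^2}. \tag{B2}$$

Now let $A$ be any matrix with zero diagonal. Put $a_b=\sum_y|A_{by}|^2$ and $\beta=\mathbb E[uq]$, and define
$$f_{\rm int}[A]=\frac{D-1}{\beta}\,2\sqrt{uq}\,\operatorname{Re}\langle b|A|g\rangle .$$
Only the interference signal contributes to the mean. Since $\mathbb E|g\rangle\langle g|=P_b/(D-1)$, the mean is
$$2\operatorname{Re}\sum_b\langle b|AP_b\rho|b\rangle=\operatorname{Tr}(A+A^\dagger)\rho .$$
For the second moment, average over the phase of $g$ and use
$$\mathbb E|\langle b|A|g\rangle|^2=\frac{a_b}{D-1},\qquad \mathbb E|\langle b|A|g\rangle|^2\langle g|\rho|g\rangle\le\frac{2a_b}{D(D-1)} .$$
With $u,q\le1$, this gives
$$\mathbb E_\rho f_{\rm int}^2\le\frac{2(D-1)}{\beta}\sum_ba_b\Big(\rho_{bb}+\frac2D\Big)\le\frac{6D}{\beta}\max_ba_b . \tag{B3}$$

### 3. Upper bound in Theorem 2

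Denote the three terms of Eq. (5) by $\Phi_1,\Phi_2,\Phi_3$. We add at most four estimators, so it suffices to bound each second moment by a constant times $\Phi$.

*Diagonal part.* There are three cases.

1. If $R\ge1/2$, use $f_{\rm pop}[O_d]$. By Eq. (B2), its second moment is $\lesssim\|O_d\|_\infty^2\le\Phi_2$.
2. If $R<1/2$ and $DR^2\le1$, use $f_{\rm esc}[O_d]$. Its second moment is $\lesssim\|O_d\|_2^2\le2\Phi_1$.
3. If $R<1/2$ and $DR^2>1$, then $R\ge2/D$. Let $k=\lfloor1/R\rfloor\ge1/(2R)$. Let $B$ be the traceless part of the diagonal matrix that keeps the $k$ entries of $O_d$ of largest modulus, and let $h=O_d-B$. Every other entry has square at most $\Phi_2/k$. Hence $\|B\|_2^2\le\Phi_2$, $\|h\|_\infty^2\le8R\Phi_2$ and $\|h\|_2\le\|O_d\|_2$. The estimator $f_{\rm esc}[B]+f_{\rm pop}[h]$ has second moment $\lesssim\Phi_1+\Phi_2$.

*Off-diagonal part.* If $Q>1/(2\kappa)$, use $f_{\rm esc}[O_o]$. Its second moment is $\lesssim\|O_o\|_2^2\le2\Phi_3$.

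Otherwise $\beta=Q-\mathbb Eq^2\ge Q/2$. Put $\Gamma=Q\Phi_3$, so that
$$w(S)\le\Gamma\,(Q+|S|/D)\quad\text{for all }S .$$
Start with $C$ equal to the set of all strings and $A=0$. As long as some $x\in C$ satisfies
$$\sum_{y\in C\setminus\{x\}}|O_{xy}|^2\le\frac{2\Gamma}{D},$$
set $A_{xy}=O_{xy}$ for $y\in C\setminus\{x\}$ and remove $x$ from $C$.

At the end, $O_o=A+A^\dagger+B$, where $B$ is the restriction of $O_o$ to $C\times C$. Every row of $A$ has $a_x\le2\Gamma/D$. The stopping rule gives $w(C)\ge2\Gamma|C|/D$. Therefore $w(C)\le\Gamma Q+w(C)/2$, that is, $\|B\|_2^2=w(C)\le2\Gamma Q$.

By Eq. (B3) and Theorem 1, the second moments of $f_{\rm int}[A]$ and $f_{\rm esc}[B]$ are at most $24\Phi_3$ and $18\Phi_3$. Thus $V(O)\lesssim\Phi(O)$, and Chebyshev's inequality gives the upper bound on the number of copies. ∎

## Appendix C: Lower bounds on the variance

### 1. Two-point bounds

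For a state $\rho_0$ and a traceless Hermitian $\Delta$, the Fisher information of one round is
$$I_U(\rho_0,\Delta)=\sum_b\frac{\langle v_b|\Delta|v_b\rangle^2}{\langle v_b|\rho_0|v_b\rangle},\qquad I=\mathbb EI_U .$$
We use it in two standard ways.

If $\rho_0>0$ and $f$ is unbiased, then $\operatorname{Tr}O\Delta=\mathbb E\sum_b(f-\operatorname{Tr}O\rho_0)\langle v_b|\Delta|v_b\rangle$. The Cauchy–Schwarz inequality gives
$$V(O)\ge(\operatorname{Tr}O\Delta)^2/I . \tag{C1}$$

Next suppose that $\rho_1=\rho_0+\theta\Delta\ge\rho_0/2$ and $|\theta\operatorname{Tr}O\Delta|>2\epsilon$. Suppose also that a protocol estimates $\operatorname{Tr}O\rho$ to error $\epsilon$ with probability $2/3$ on both states. Its two transcript distributions are then at total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$. In a round that uses $U$, the relative entropy is at most the $\chi^2$ divergence, which is at most $2\theta^2I_U$. The chain rule gives
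$$\frac19\le\theta^2\sum_{i=1}^M\mathbb E_{\rho_0}I_{U_i}(\rho_0,\Delta), \tag{C2}$$
also for adaptive protocols.

For $\rho_0>0$ and small $\epsilon$, we may take $\theta=3\epsilon/\operatorname{Tr}O\Delta$. So every bound obtained from Eq. (C1) also bounds $M\epsilon^2$ from below, up to the factor $81$. Both lower bounds in Theorem 2 therefore follow once we find a pair $(\rho_0,\Delta)$ for each term of Eq. (5).

### 2. Information about coherences

For a set $S$ of $k$ strings with projector $\Pi_S$, and for $0<\lambda<1$, let
$$\rho_S=(1-\lambda)\frac{\mathbb 1}{D}+\lambda\frac{\Pi_S}{k}.$$
We take $\lambda=1/2$ unless stated otherwise. The set $K$ in the next lemma will represent strings that an adaptive protocol has already located.

**Lemma 2.** *Fix a unitary $U$ and put $q_b=1-|U_{bb}|^2$. Fix a set $K$ of strings, an integer $k$ with $\max\{2,|K|\}\le k\le D$, and a $k\times k$ Hermitian matrix $\Delta_0$ with zero diagonal. Draw $S$ uniformly among the $k$-sets containing $K$. Form $\Delta$ by placing $\Delta_0$ on $S$ in uniformly random order and conjugating by independent uniform phases. Then*
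$$\mathbb EI_U(\rho_S,\Delta)\le\|\Delta_0\|_2^2\bigg[\frac1{D-1}\sum_b\Big(\frac{q_b^2}{1-\lambda}+\frac{2kq_b}{\lambda D}\Big)+\frac6{\lambda(k-1)}\sum_{x\in K}q_x\bigg].$$

*Proof.* The matrix $p_{bx}=|U_{bx}|^2$ is doubly stochastic. Its off-diagonal entries sum to $q_b$ in row $b$ and also in column $b$. Write $p_b(S)=\sum_{x\in S}p_{bx}$. Averaging $I_U$ over the phases and the order gives
$$\frac{\|\Delta_0\|_2^2}{k(k-1)}\sum_b\frac1{L_b}\sum_{x\ne y\in S}p_{bx}p_{by},\qquad L_b=\frac{1-\lambda}{D}+\frac{\lambda p_b(S)}{k}. \tag{C3}$$
Two distinct strings outside $K$ both lie in $S$ with probability at most
$$\pi=\frac{k(k-1)}{D(D-1)} .$$
We split the ordered pairs $(x,y)$ in the double sum of Eq. (C3) into three classes.

1. *Pairs containing $b$.* Here $b\in S$, so $L_b\ge\lambda p_{bb}/k$. These pairs contribute at most $(2k/\lambda)\sum_{b\ne y\in S}p_{by}$. In this last sum, the terms with $b\in K$ or $y\in K$ total at most $2\sum_{x\in K}q_x$. The others have mean at most $\pi\sum_bq_b$.
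2. *Pairs avoiding $b$ and meeting $K$.* Their numerators total at most $2p_b(K\setminus\{b\})\,p_b(S)$, and $L_b\ge\lambda p_b(S)/k$. Summed over $b$, they contribute at most $(2k/\lambda)\sum_{x\in K}q_x$.
3. *Pairs avoiding both $b$ and $K$.* Since $L_b\ge(1-\lambda)/D$, their mean contribution is at most $D\pi\sum_bq_b^2/(1-\lambda)$.

Adding the three bounds and dividing by $k(k-1)$ proves the lemma. ∎

### 3. Lower bound in Theorem 2

Terms of Eq. (5) that vanish need no argument.

*The term $\Phi_3$.* Let $S$ attain the maximum, and let $\Delta$ be the restriction of $O_o$ to $S\times S$. Then $\operatorname{Tr}O\Delta=\|\Delta\|_2^2=w(S)$. By invariance, $I$ does not change when $\rho_S$ and $\Delta$ are relabeled together. Lemma 2 with $K=\emptyset$ and regularity give
$$I\lesssim w(S)\,\big(Q^2+Q|S|/D\big).$$
Equation (C1) yields $V(O)\gtrsim\Phi_3$.

*The terms $\Phi_1$ and $\Phi_2$.* For traceless diagonal $\Delta$,
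$$\langle v_b|\Delta|v_b\rangle=\frac{Du-1}{D-1}\Delta_{bb}+q\langle g|T_b(\Delta)|g\rangle .$$
Its square is $\lesssim(u^2+D^{-2})\Delta_{bb}^2+\langle g|T_b(\Delta)|g\rangle^2$. The denominator $\langle v_b|\rho_S|v_b\rangle$ is always at least $1/(2D)$, and it is at least $u/(2k)$ when $b\in S$. Equation (B1) and regularity therefore give
$$I\lesssim\|\Delta\|_2^2+kR\sum_{b\in S}\Delta_{bb}^2+DR^2\sum_{b\notin S}\Delta_{bb}^2 . \tag{C4}$$
The same estimate holds for $\rho_0=\mathbb 1/D$, with $S=\emptyset$. In that case the choice $\Delta=O_d$ gives $V(O)\gtrsim\Phi_1$.

Finally, let $S$ attain $\Phi_2$, so that $kR\le1$. Put $m_S=\sum_{x\in S}O_{xx}$ and
$$\Delta=\Pi_SO_d-\frac{m_S}{D}\mathbb 1 .$$
Then $\operatorname{Tr}O\Delta=\Phi_2$ and $\|\Delta\|_2^2\le\Phi_2$. Also $\sum_{b\notin S}\Delta_{bb}^2\le m_S^2/D\le k\Phi_2/D$. Equation (C4) gives $I\lesssim\Phi_2$, and hence $V(O)\gtrsim\Phi_2$. ∎

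## Appendix D: Proof of the speed limit

We hide the observable at random, as in the lower bounds of Refs. [2,19]. The Mandelstam–Tamm inequality [20] says that a state turns at angular speed at most $\|H\|_\infty$. A $\tau$-short unitary with $\tau\le1$ therefore has $q_b\le s^2\le\tau^2$ for every $b$.

*Part (a).* Let $S$ attain the maximum in Eq. (7), and let $\Delta$ be the restriction of $O_o$ to $S\times S$. We may assume $w(S)>0$. Relabel $\rho_S$ and $\Delta$ by a uniformly random $W$. By Lemma 2 with $K=\emptyset$, the mean information is at most
$$\frac{D}{D-1}\,w(S)\Big(\frac{s^4}{1-\lambda}+\frac{2|S|s^2}{\lambda D}\Big).$$
The minimum of the bracket over $\lambda$ is $s^2(s+\sqrt{2|S|/D})^2$. Some $W$ has information no larger than the mean, and Eq. (C1) gives the second term of Eq. (7).

For the first term, mix equally the two basis states on which the diagonal of $WOW^\dagger$ is largest and smallest. Since $O_d$ is traceless, these two values differ by at least $\|O_d\|_\infty$. By the law of total variance, every unbiased estimator has variance at least $\|O_d\|_\infty^2/4$ on this mixture.

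*Part (b), upper bound.* Apply Appendix B to the reflection ensemble and to $O=|\psi\rangle\langle\psi|-\mathbb 1/D$. Since $\operatorname{Tr}O^2\le1$,
$$\Phi(O)\lesssim1+\frac1{\tau^2(\tau^2+1/D)}\lesssim\min\{\tau^{-4},D\tau^{-2}\}.$$

*Part (b), lower bound.* Draw a uniform $k$-set $S$ and independent uniform phases $\phi_x$. Let
$$|\psi\rangle=\frac1{\sqrt k}\sum_{x\in S}e^{i\phi_x}|x\rangle,\qquad \Delta=|\psi\rangle\langle\psi|-\frac{\Pi_S}{k},\qquad \theta=5\epsilon\le\frac14 .$$
Then $\|\Delta\|_2^2=\langle\psi|\Delta|\psi\rangle=1-1/k$ and $\rho_S+\theta\Delta\ge\rho_S/2$. For $k\ge2$, the two fidelities with $\psi$ differ by more than $2\epsilon$. So Eq. (C2) holds for every $S$ and $\phi$, and we may average it over both.

For a nonadaptive protocol, the unitaries are independent of $S$ and $\phi$. Lemma 2 with $k=2$ and $K=\emptyset$ gives
$$1\lesssim M\epsilon^2(\tau^4+\tau^2/D),$$
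as required.

For an adaptive protocol, note that the expectation in Eq. (C2) is taken under $\rho_S$, which is diagonal. We can generate each copy by tossing a fair coin and preparing a basis state, chosen uniformly either from all strings or from $S$. Let $K_i$ be the set of strings drawn from $S$ before round $i$, so that $|K_i|\le M$.

Condition on the protocol's random seed and on all earlier coins, strings and outcomes. This fixes $U_i$. Under this conditioning, $S$ is uniform among the $k$-sets containing $K_i$, and the phases are still independent and uniform. Lemma 2 gives
$$\mathbb EI_{U_i}\lesssim\tau^4+\tau^2\Big(\frac kD+\frac Mk\Big).$$
When $D\ge\tau^{-8}\epsilon^{-2}$, the choice $k=\lceil\tau^2D\rceil$ lies between $2$ and $D$. It yields $1\lesssim M\epsilon^2(\tau^4+M/D)$. Hence
$$M\gtrsim\min\{\epsilon^{-2}\tau^{-4},\ \sqrt D/\epsilon\}=\epsilon^{-2}\tau^{-4}.\qquad∎$$

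## Appendix E: Proof of the ancilla bounds

### 1. Upper bound

Use an invariant ensemble in dimension $2D$, with escape probability $Q'$. For an outcome $(b,1)$, write
$$U^\dagger|b,1\rangle=|\xi\rangle|0\rangle+|\zeta\rangle|1\rangle .$$
Unitaries on the ancilla-$0$ block fix $|b,1\rangle$. So $\hat\xi=\xi/\|\xi\|$ is Haar random in $\mathbb C^D$ and independent of $(\|\xi\|,\zeta)$. Also,
$$\mu=\mathbb E\|\xi\|^2=\frac{DQ'}{2D-1}\ge\frac{Q'}2 .$$
The probability of this outcome is
$$(1-\eta)\|\xi\|^2\langle\hat\xi|\rho|\hat\xi\rangle+\eta\langle\zeta|\rho|\zeta\rangle .$$

Let $f=0$ when the ancilla reads $0$. When it reads $1$, let
$$f=\frac{D+1}{(1-\eta)\mu}\langle\hat\xi|O|\hat\xi\rangle .$$
By Eq. (B1) with $m=D$, the first term of the probability gives $f$ the mean $\operatorname{Tr}O\rho$. The second term contributes nothing to the mean, because $O$ is traceless. The sum of $\langle\zeta|\rho|\zeta\rangle$ over $b$ is a probability, so Eq. (B1) also gives
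$$\mathbb E_\rho f^2\le\Big[\frac3{(1-\eta)\mu}+\frac{D+1}{D}\frac{\eta}{(1-\eta)^2\mu^2}\Big]\operatorname{Tr}O^2 .$$
For the reflection ensemble, or the GUE at $t=\tau$, this is $\lesssim(\tau^{-2}+\eta\tau^{-4})\operatorname{Tr}O^2$. Ignoring the ancilla and using Theorem 3(b) costs $\lesssim D\tau^{-2}\epsilon^{-2}$ copies. The better of the two protocols gives the upper bound.

### 2. Lower bounds

Equation (C2) applies with $\rho_0\otimes\omega$ and $\Delta\otimes\omega$ in place of $\rho_0$ and $\Delta$. We take $\theta=5\epsilon$ in both arguments below.

*The bound $\epsilon^{-2}\tau^{-2}$.* Fix strings $x\ne y$, and let $\psi_\pm$ be the projectors onto $(|x\rangle\pm|y\rangle)/\sqrt2$. Put
$$\rho_0=\frac{\psi_++\psi_-}2,\qquad\Delta=\frac{\psi_+-\psi_-}2 .$$
Then $\rho_0+\theta\Delta\ge\rho_0/2$, and the fidelity with $\psi_+$ changes by $\theta/2>2\epsilon$.

Let $P_\pm$ be the outcome distributions for the inputs $\psi_\pm\otimes\omega$. A $\tau$-short unitary has $\|U-\mathbb 1\|_\infty\le\tau$. If the ancilla starts in a basis state, the vectors $\sqrt{P_+}$ and $\sqrt{P_-}$ are therefore within Euclidean distance $\tau$ of a common vector. By joint convexity of the squared Hellinger distance, $\sum(\sqrt{P_+}-\sqrt{P_-})^2\le4\tau^2$ for every $\eta$. Consequently
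$$I_U=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le4\tau^2 .$$
Equation (C2) gives $M\gtrsim\epsilon^{-2}\tau^{-2}$.

*The bound $\epsilon^{-2}\min\{\eta\tau^{-4},D\tau^{-2}\}$.* Assume $\eta>0$. Use $\rho_S$ and $\Delta$ from Appendix D, with a uniformly random pair $S=\{x,y\}$. For an outcome $o$ of the $N+1$ qubits, put $p_x^j=|\langle o|U|x,j\rangle|^2$. Let $\omega_0=1-\eta$ and $\omega_1=\eta$.

The numerator of this outcome's term in $I_U$ is at most $2\sum_j\omega_j^2p_x^jp_y^j$. The denominator is at least $\eta/(2D)$. It is also at least $\omega_jp_x^j/4$ and $\omega_jp_y^j/4$ for each $j$. We bound the terms indexed by $(o,j)$ in two groups.

1. If $o=(x,j)$, the term is at most $8p_y^j$. Its mean over $y$ is at most $8\tau^2/(D-1)$. The case $o=(y,j)$ is symmetric, and there are four such terms in all.
2. Every other term is at most $(4D/\eta)\,p_x^jp_y^j$, where both factors are off-diagonal transition probabilities. For fixed $(o,j)$, the mean contribution is at most $4\tau^4/[\eta(D-1)]$. There are $4D$ pairs $(o,j)$.

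Thus $\mathbb EI_U\lesssim\tau^2/D+\tau^4/\eta$ for every $\tau$-short $U$. For a nonadaptive protocol, averaging Eq. (C2) over $S$ and the phases gives the stated bound. The two lower bounds together complete the proof of Theorem 4. ∎
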